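# Learning to Align Sequences from Few Constraints: A Tight Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum-margin training of an alignment model is a quadratic program with one constraint per alignment. For $n$ examples of length $L$, with bounded attributes and a fixed regularization constant, Joachims, Galor and Elber showed that a working set of $O(nL^2/\epsilon^2)$ constraints gives precision $\epsilon$. Later work reduced this to $O(nL^2/\epsilon)$, and a compact formulation gives $O(nL^2)$ when the number of decoys per example is fixed. In the same setting, we give a deterministic algorithm whose working set has size $O(nL^{4/3}/\epsilon^{1/3})$. The main tool is a sparsification theorem for flows in arbitrary acyclic graphs, with error of order $k^{-3/2}$ for $k$ paths. We also prove a matching lower bound for local alignment. Together, the results determine the worst-case size of a working set, up to a constant factor, in terms of sample size, sequence length, number of decoys, regularization and precision.

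## 1 Introduction

The scores of an alignment model can be learned by requiring each correct alignment to beat its competitors by a margin. There are exponentially many competitors, so training algorithms select a small working set of them and solve a quadratic program (QP) over that set. Its size determines how large the QP is and how many alignments are needed to express the learned model.

Joachims, Galor and Elber [7] proved that $2VR^2/\epsilon^2$ constraints suffice. Here $V$ is the optimal objective value, $R$ bounds the norm of a constraint vector, and $\epsilon$ is the tolerated violation. Coreset and Frank-Wolfe arguments later gave $O(VR^2/\epsilon)$, which is optimal for unstructured sets of constraints [3, 4].

Alignments are not unstructured: two alignments through the same cell of the dynamic programming table can exchange their tails. We use this to reduce the working set to

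$$O\left(\min\left\{\frac{VR^2}{\epsilon},\ \left(\frac{VM^2}{\epsilon}\right)^{1/3}\right\}\right)$$

constraints, where $M$ is the sum of the norms of the vectors on the edges of the dynamic program. Each constraint belongs to a single alignment and is imposed with a margin between $1-\epsilon/2$ and $1$. The solution over the working set has the same guarantee as in [7]. The bound does not depend on the number of attributes, and we show that its exponents in both length and precision are optimal.

## 2 Sequence Alignment

We use the linear model of [7]. An operation $a_o$ on characters $c_1,c_2$ has an attribute vector $\phi(c_1,c_2,a_o)\in\mathbb R^d$. The vector $\Psi(s_1,s_2,a)$ of an alignment $a$ is the sum over its operations, and its score is $w^T\Psi(s_1,s_2,a)$. Neither the alphabet nor $d$ is restricted.

The dynamic programming table is a directed grid. Diagonal edges represent matches and substitutions, and the other edges represent insertions and deletions. A local alignment is a directed path between two cells, possibly with no edges.

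More generally, consider an acyclic directed graph with one source, one sink and $E$ edges, where each edge $e$ carries a vector $\varphi_e$. From now on, a *path* runs from source to sink, and $1_P$ is its incidence vector. A *flow* is a nonnegative edge vector $f$ that is conserved at all other vertices. Its value $|f|$ is the amount leaving the source. Write

$$\Phi f=\sum_e f_e\varphi_e,\qquad x_P=\Phi 1_P,\qquad M=\sum_e\|\varphi_e\|.$$

Every flow is a nonnegative combination of at most $E$ paths. An integral flow of value $k$ is a sum of $k$ paths.

## 3 Inverse Sequence Alignment

Both training problems of [7] can be written over a single graph of this kind.

### 3.1 Homology Prediction

Example $i$ consists of a native sequence $s_i^N$, the vector $\Psi_i$ of its known alignment to a homolog, and a set of decoys. The problem is to minimize $\frac12\|w\|^2+C\sum_{i=1}^n\xi_i^2$ subject to

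$$w^T\big(\Psi_i-\Psi(s_i^N,s,a)\big)\ge 1-\xi_i$$

for every example $i$, each of its decoys $s$, and every alignment $a$.

Join the source to a vertex $o_i$ by an edge with vector $(\Psi_i,\mathbf e_i/\sqrt{2C})$, where $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^n$. Add one table for each decoy of example $i$, with vectors $(-\phi,0)$ on its edges. Join $o_i$ to every cell of these tables, and every cell to the sink, using zero vectors. With $v=(w,\sqrt{2C}\,\xi)$, the training problem becomes

$$V=\min_v\ \tfrac12\|v\|^2\quad\text{subject to}\quad x_P^Tv\ge1\ \text{ for all paths }P. \tag{1}$$

### 3.2 Alignment Prediction

Here each example has one table, and its correct alignment is excluded from the constraints. To exclude its path, make a private copy of that path's cells, and enter the copy from $o_i$ in place of the original first cell. Edges that deviate from the path lead to their original endpoints, and the last edge of the copied path is omitted. This at most doubles $E$ and $M$, and again gives (1). Global alignment and affine gap costs also change only the graph.

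### 3.3 Working Sets

A *working set* $K$ is a list of constraints $x_P^Tv\ge b_P$ with $b_P\le1$. Let $v_K$ minimize $\frac12\|v\|^2$ subject to $K$, and let $V(K)$ be the minimum. Then $V(K)\le V$. For $0<\epsilon<1$, call $K$ *$\epsilon$-sufficient* if

$$x_P^Tv_K\ge1-\epsilon\quad\text{for all paths }P.$$

This is the stopping criterion of [7]. Let $R$ be a known upper bound on all $\|x_P\|$. We may assume $R\le M$. Any one constraint of (1) shows that $VR^2\ge\frac12$.

The closest earlier results are the coreset bounds of order $VR^2/\epsilon$ [3, 4], which apply to squared slacks through the embedding above (see also [16]). Rates of order $1/\epsilon$ for linear slacks appear in [6, 11]. Compact formulations [15] lead to an exact working set of size $E$, obtained by decomposing an optimal dual flow. Carathéodory's theorem gives size $n+d$, which is preferable when there are few attributes.

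Other work addresses the cost of optimization. This includes polynomial-time inverse alignment by separation [9], smoothing methods with rate $1/\sqrt\epsilon$ [13, 17], and nearly optimal matrix-vector bounds for margin problems [8]. The smoothing and matrix-vector methods use dense combinations of constraints, so their iteration bounds do not bound the number of alignments in a working set.

## 4 A Rounding Approach to Selecting Alignments

The dual variables of (1) define a flow. To obtain a small working set, we replace this flow by one made of few paths.

**Proposition 1** (SPARSIFICATION) *Let $f$ be a flow, $c$ a real cost vector on the edges, and $k\ge1$ an integer. There is a nonnegative combination $\hat f$ of at most $24k$ paths with*

$$|\hat f|=|f|,\qquad c^T\hat f\le c^Tf,\qquad \|\Phi(\hat f-f)\|\le\frac{300\,M|f|}{k^{3/2}}.$$

Maurey's sampling argument gives error $R|f|/\sqrt k$, which is optimal for general polytopes (see [12]). Our proof alternates partial rounding with the removal of paths. Partial rounding goes back to Beck and Fiala [1], and discrepancy methods have been applied to approximate Carathéodory problems in [14]. Removing paths by scaling and integral flows is familiar from flow decomposition [2, 5]. The new point is that rounding can stop while many edges are still fractional, provided they contain few independent cycles.

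### 4.1 Rounding a Flow

Let $f$ have integer value, and let $G_f$ be the undirected multigraph formed by the edges with $f_e\notin\mathbb Z$. The net outflow at every vertex is an integer, so $G_f$ has no vertex of degree one.

A *circulation* is a signed edge vector conserved at every vertex, including source and sink. Let $r(f)$ be the dimension of the space of circulations supported on $G_f$. It equals the number of edges of $G_f$, minus the number of vertices, plus the number of components.

Cutting $G_f$ at its vertices of degree at least three divides its edges into *threads*. The two ends of a thread may coincide, and a component that is a cycle counts as one thread. Such a component contributes one to $r(f)$. Any other component, with $\tau$ threads and $\nu$ vertices of degree at least three, has $2\tau\ge3\nu$ and contributes $\tau-\nu+1\ge\tau/3$. Hence there are at most $3r(f)$ threads.

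Choose a direction in which to walk along each thread $T$. Let $\chi_T$ be $+1$ on its forward edges, $-1$ on its backward edges, and zero elsewhere. Conservation modulo one at the vertices of degree two gives a number $\theta_T\in(0,1)$ such that

$$f_e=\lfloor f_e\rfloor+\theta_T\ \text{ on forward edges},\qquad f_e=\lceil f_e\rceil-\theta_T\ \text{ on backward edges}. \tag{2}$$

By reversing the walk if necessary, we take $\theta_T\le\frac12$. Conservation at the same vertices shows that every circulation supported on $G_f$ has the form $\sum_Tz_T\chi_T$.

**Lemma 1** *For every flow $f$ of integer value $k\ge1$, there is a flow $f'$ of value $k$ with*

$$r(f')\le k,\qquad c^Tf'\le c^Tf,\qquad \|\Phi(f'-f)\|\le12M/\sqrt k.$$

**Proof** Suppose $r=r(f)>k$. We describe a step that at least halves $r$.

Let $Z$ be the $r$-dimensional space of vectors $z$ for which $\sum_Tz_T\chi_T$ is a circulation. Let $A$ be the matrix with columns $\Phi\chi_T$. The threads are edge-disjoint, so the column norms of $A$ sum to at most $M$. By the triangle inequality for the nuclear norm, so do its singular values.

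Put $p=\lfloor r/2\rfloor$, and let $Z'$ be the subspace of $Z$ orthogonal to the first $p$ right singular vectors of $A$. Then $\dim Z'\ge r-p$, and

$$\|Az\|\le\frac{M}{p+1}\|z\|\le\frac{2M}{r}\|z\|\qquad(z\in Z').$$

The polytope $\{z\in Z':0\le\theta_T+z_T\le1\text{ for all }T\}$ contains zero. It therefore has a vertex $z$ with $\sum_Tz_T\,c^T\chi_T\le0$. Add the circulation $\sum_Tz_T\chi_T$ to $f$. By (2), each entry stays between its old floor and ceiling. The result is thus a flow of value $k$ and no larger cost. Since $\|z\|\le\sqrt{3r}$, the vector $\Phi f$ moves by at most $2\sqrt3\,M/\sqrt r$.

Threads with $\theta_T+z_T\in\{0,1\}$ have become integral. Circulations on the remaining fractional edges correspond to the subspace $Z''\subseteq Z$ of vectors vanishing on those threads. A nonzero vector in $Z'\cap Z''$ would let $z$ move in both directions within the polytope, which is impossible at a vertex. Hence $\dim Z''\le r-\dim Z'\le p$.

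Repeat the step until the dimension is at most $k$. Read backwards, the dimensions at which steps are taken exceed $k,2k,4k,\dots$. The total movement is at most

$$\frac{2\sqrt3\,M}{\sqrt k}\sum_{j\ge0}2^{-j/2}\le\frac{12M}{\sqrt k}.\qquad∎$$

### 4.2 Extracting Paths

**Lemma 2** *If $f$ has integer value $k\ge1$ and $r(f)\le k$, there are paths $P_1,\dots,P_k$, not necessarily distinct, with $\frac16\sum_i1_{P_i}\le f$.*

**Proof** Give edge $e$ the capacity $\lfloor6f_e\rfloor$. By the integral max-flow min-cut theorem, it suffices to show that every cut has capacity at least $k$.

Fix a vertex set $S$ containing the source but not the sink. Call an edge *light* if $0<f_e<\frac16$, and *heavy* if $f_e\ge\frac16$. Let $F_{\rm light}$ and $F_{\rm heavy}$ be the total flow leaving $S$ on edges of each kind, and let $F_{\rm in}$ be the total flow entering $S$. Then

$$k=F_{\rm heavy}+F_{\rm light}-F_{\rm in}. \tag{3}$$

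Every light edge lies on a thread $T$. Backward edges carry at least $1-\theta_T\ge\frac12$, so a light edge is forward and carries exactly $\theta_T<\frac16$.

Walk along such a thread. Between two consecutive light edges that leave $S$, the walk must return to $S$ along some edge $e'$. There are two cases.

- If $e'$ is forward, it is directed into $S$ and carries at least $\theta_T$.
- If $e'$ is backward, it is directed out of $S$, is heavy, and carries at least $1-\theta_T\ge5\theta_T$.

Charge the earlier light edge to $e'$. No edge is charged twice, and at most one light edge leaving $S$ remains uncharged on each thread. There are at most $3k$ threads, so

$$F_{\rm light}\le F_{\rm in}+\tfrac15F_{\rm heavy}+\tfrac k2.$$

With (3), this gives $F_{\rm heavy}\ge5k/12$. Heavy edges satisfy $\lfloor6f_e\rfloor\ge3f_e$, so the cut has capacity at least $5k/4$. ∎

**Proof of Proposition 1** The case $f=0$ is trivial, so scale to $|f|=1$. We maintain a residual flow, initially $f$, whose value before round $j=0,1,\dots$ is $a_j=(5/6)^j$.

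While $k\sqrt{a_j}\ge1$, set $q_j=\lceil k\sqrt{a_j}\rceil$. Scale the residual flow to value $q_j$ and apply Lemma 1. Remove the $q_j$ paths of Lemma 2, each with weight $\frac16$, and scale everything back. The removed paths become part of $\hat f$, and the residual value is now $a_{j+1}$. This round does not increase the total cost. Its error is at most

$$12M\,a_j\,q_j^{-3/2}\le12M\,k^{-3/2}a_j^{1/4}.$$

When the rounds end, the residual value $a$ is below $k^{-2}$. Replace the residual flow by $a$ units on a cheapest path. The cost does not increase. Each entry changes by at most $a$, so the additional error is at most $Mk^{-2}$.

The number of paths is at most $1+2k\sum_j(5/6)^{j/2}\le24k$. The total error is at most

$$Mk^{-3/2}\Big(1+12\sum_{j\ge0}(5/6)^{j/4}\Big)\le300Mk^{-3/2}.\qquad∎$$

The construction is deterministic and has $O(\log(k+1))$ rounds. Each round uses one maximum flow computation and $O(\log(E+1))$ rounding steps. A rounding step needs a singular value decomposition and a vertex of a polytope. The vertex can be found by moving at most $E$ times to the boundary of the current face, in a direction that does not increase the cost.

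## 5 Training Algorithm

Sparsifying an optimal dual flow once makes $V(K)$ close to $V$, but $v_K$ may still violate some constraints by much more than $\epsilon$. The algorithm in Figure 1 repairs these violations in stages. Each stage slightly lowers the margin required of new constraints. This forces the additional dual flow to be small, and a small flow can be represented by few paths.

Within a stage, newly found alignments are accumulated in a flow. The QP sees this flow as a single constraint, as in Kiwiel's aggregation technique [10]. A *pass* is one minimization of $x_P^Tv$ over all paths, that is, one run of the alignment algorithm on each table.

---

**Subroutine** STEP$(b)$:

- Find $P$ minimizing $x_P^Tv$ by dynamic programming.
- Minimize $\frac12\|v\|^2$ subject to $K$ and the two temporary constraints $(\Phi f)^Tv\ge b|f|$ and $x_P^Tv\ge b$.
- Let $v$ be the solution, $\alpha$ the multipliers of $K$, and $\beta,\beta'$ those of the temporary constraints. Set $f\leftarrow\beta f+\beta'1_P$.

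**Input:** the graph of Section 3, the bound $R$, and $0<\epsilon<1$.

Set $K=\emptyset$, $v=0$, $f=0$. Apply STEP$(1)$ until $\min_Px_P^Tv\ge\frac12$. Set $U=2\|v\|^2$.

For $j=0,1,2,\dots$

- Set $b_j=1-\frac\epsilon2(1-2^{-j})$ and $\lambda_j=64U2^{-j}/\epsilon$.
- Set $t_j=\lceil4R^2\lambda_j\rceil$ and $k_j=\lceil(300^2M^2\lambda_j)^{1/3}\rceil$.
- Set $f=0$ and $v=v_K$, with multipliers $\alpha$. Apply STEP$(b_j)$ exactly $t_j$ times.
- If $t_j>24k_j$, replace $f$ by the flow of Proposition 1, using $k=k_j$ and $c_e=\varphi_e^Tv$.
- Now $f$ is a combination of at most $\min\{t_j,24k_j\}$ paths. For each of them, add $x_P^Tv\ge b_j$ to $K$.
- Compute $v_K$. If $\min_Px_P^Tv_K\ge1-\epsilon$, **output** $K$ and $v_K$, and stop.

Figure 1: Training with sparsified batches of alignments.

---

**Theorem 1** (CORRECTNESS) *The output has objective value at most $V$ and violates no constraint of (1) by more than $\epsilon$.*

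**Proof** All margins $b_j$ are at most one, so the QP over $K$ is a relaxation of (1). The final test minimizes over all paths. ∎

The next theorem is our main result. It replaces the bound $2VR^2/\epsilon^2$ of [7, Theorem 2].

**Theorem 2** (TERMINATION) *The algorithm stops after adding*

$$O\left(\min\left\{\frac{VR^2}{\epsilon},\ \left(\frac{VM^2}{\epsilon}\right)^{1/3}\right\}\right)$$

*constraints to $K$. It makes $O(VR^2/\epsilon)$ passes, and every QP it solves has at most $|K|+2$ constraints. The implied constants are absolute.*

**Proof** Let $V(K,b)$ be the minimum of $\frac12\|v\|^2$ subject to $K$ and to $x_P^Tv\ge b$ for all paths. For $b\le1$ this program is feasible. By QP duality, $V(K,b)$ is the maximum, over $\alpha\ge0$ and flows $f$, of

$$D_b(\alpha,f)=\sum_{P\in K}\alpha_Pb_P+b|f|-\frac12\Big\|\sum_{P\in K}\alpha_Px_P+\Phi f\Big\|^2. \tag{4}$$

Restricting to $f=0$ gives $V(K)$.

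*Progress of one step.* At the start of a stage and after each step, the optimality conditions say that $v$ satisfies $K$ and that

$$v=\sum_{P\in K}\alpha_Px_P+\Phi f,\qquad \alpha_P(b_P-x_P^Tv)=0,\qquad b|f|=(\Phi f)^Tv. \tag{5}$$

The current dual point remains available in the next QP. Thus $D_b(\alpha,f)$ never decreases within a stage, and it is always at least $V(K)$.

Let $\delta=\max_P(b-x_P^Tv)$. If $\delta>0$, adding $\delta/R^2$ units of flow on the maximizing path raises (4) by at least

$$\delta^2/(2R^2). \tag{6}$$

This point is also available in the next QP, so the step gains at least as much. Estimate (6) is the one used in [7].

Let $(\alpha^*,f^*)$ maximize (4), suppose $|f^*|\le B$, and write $g=V(K,b)-D_b(\alpha,f)$. Concavity and (5) give

$$g\le\sum_{P\in K}\alpha_P^*(b_P-x_P^Tv)+b|f^*|-(\Phi f^*)^Tv\le|f^*|\,\delta.$$

If $g>0$, then $\delta\ge g/B$, and the step reduces $g$ by at least $g^2/(2B^2R^2)$. As long as $g$ stays positive, $1/g$ therefore grows by at least $1/(2B^2R^2)$ per step. After $t$ steps we have the usual Frank-Wolfe bound

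$$g\le2B^2R^2/t. \tag{7}$$

*Initialization.* Every step of the initial loop has $\delta>\frac12$. By (6), there are at most $8VR^2$ such steps. At the end, $2v$ is feasible for (1), while $v$ solves a relaxation of (1). Hence $V\le U\le4V$.

*The stages.* Let $K_j$ be the working set at the start of stage $j$, and define

$$B_j=4^{1-j}U,\qquad h_j=\tfrac14\epsilon U8^{-j}.$$

These satisfy $\lambda_j=B_j^2/h_j$ and $h_j=(b_j-b_{j+1})B_{j+1}$. We prove two statements by induction.

- **(A$_j$)** Every dual point for $K_j$ with $D_{b_j}(\alpha,f)\ge V(K_j)$ has $|f|\le B_j$.
- **(B$_j$)** $V(K_{j+1},b_j)-V(K_{j+1})\le h_j$.

For (A$_0$), we have $K_0=\emptyset$ and $b_0=1$, so the hypothesis reads $\|\Phi f\|^2\le2|f|$. If $v^*$ solves (1), then

$$|f|\le(\Phi f)^Tv^*\le\sqrt{2|f|}\sqrt{2V}.$$

Hence $|f|\le4V\le B_0$.

Assume (A$_j$). It applies both to the dual optimum and to all iterates of stage $j$. By (7) and the choice of $t_j$, the last iterate has gap at most $h_j/2$. If its flow is replaced by $\hat f$, then Proposition 1 and (5) give

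$$\begin{aligned}
D_{b_j}(\alpha,f)-D_{b_j}(\alpha,\hat f)
&=v^T\Phi(\hat f-f)+\tfrac12\|\Phi(\hat f-f)\|^2\\
&\le\frac{300^2M^2B_j^2}{2k_j^3}\le\frac{h_j}{2}.
\end{aligned}$$

Whether or not the flow is replaced, $\alpha$ and the weights of its paths form a dual point for the QP over $K_{j+1}$. Therefore $V(K_{j+1})\ge V(K_j,b_j)-h_j$. The added constraints have margin $b_j$, so $V(K_{j+1},b_j)=V(K_j,b_j)$. This proves (B$_j$).

Now let $(\alpha,f)$ satisfy the hypothesis of (A$_{j+1}$). Weak duality and (B$_j$) give

$$V(K_{j+1})+(b_j-b_{j+1})|f|\le D_{b_j}(\alpha,f)\le V(K_{j+1},b_j)\le V(K_{j+1})+h_j.$$

Thus $|f|\le B_{j+1}$, which completes the induction.

*Stopping.* Let $\bar v$ attain $V(K_{j+1},b_j)$. It is feasible for the QP over $K_{j+1}$, so strong convexity and (B$_j$) imply $\|\bar v-v_{K_{j+1}}\|^2\le2h_j$. For every path,

$$x_P^Tv_{K_{j+1}}\ge b_j-R\sqrt{2h_j}\ge1-\frac\epsilon2-R\sqrt{2h_j}.$$

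The final test succeeds once $8^j\ge2UR^2/\epsilon$. There are thus $O(\log(2+VR^2/\epsilon))$ stages.

*Counting.* The numbers $\lambda_j$ decrease geometrically, and $U\le4V$. Consequently,

$$\sum_jt_j=O(VR^2/\epsilon),\qquad \sum_jk_j=O\big((VM^2/\epsilon)^{1/3}\big).$$

The ceilings contribute at most one per stage, which is absorbed because $M\ge R$ and $VR^2\ge\frac12$. Stage $j$ makes $t_j+1$ passes and adds at most $\min\{t_j,24k_j\}$ constraints. ∎

To express the bound in terms of the data, suppose that sequences have length at most $L$, that each example has at most $m$ decoys, and that $\|\phi\|\le1$. For Alignment Prediction, take $m=1$. If $CL^2\ge1$, then $E$ and $M$ are $O(nmL^2)$, and we can take $R=O(L)$. The feasible point $w=0$, $\xi_i=1$ gives $V\le Cn$. Hence

$$|K|=O\left(n\min\left\{\frac{CL^2}{\epsilon},\ \left(\frac{Cm^2L^4}{\epsilon}\right)^{1/3}\right\}\right). \tag{8}$$

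For fixed $m$, the bounds compare as follows.

| Method | Size of the working set |
|---|---|
| Joachims, Galor and Elber [7] | $O(nCL^2/\epsilon^2)$ |
| Coresets and Frank-Wolfe [3, 4] | $O(nCL^2/\epsilon)$ |
| Decomposition of an optimal flow | $O(nL^2)$ |
| Theorem 2 | $O(nL^{4/3}(C/\epsilon)^{1/3})$ |

The last bound is asymptotically below all the others when $1/L\ll C/\epsilon\ll L^2$. This includes every fixed choice of $C$ and $\epsilon$ as the sequences grow.

The improvement concerns the constraints that are kept, and hence the size of every QP. The algorithm still visits $O(VR^2/\epsilon)$ temporary alignments, as Frank-Wolfe methods do.

## 6 Lower Bound

We now construct a synthetic Homology Prediction task on which no choice of working set does better, however it is computed.

**Theorem 3** (OPTIMALITY) *Let $n,m\ge1$, $L\ge16$, $0<\epsilon\le\frac1{16}$ and $C\ge\max\{64\epsilon,L^{-2}\}$. Consider local alignment tasks with $n$ examples, $m$ decoys per example, lengths at most $L$, and $\|\phi\|\le1$. In the worst case over these tasks, the smallest $\epsilon$-sufficient working set has size*

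$$\Theta\left(n\min\left\{\frac{CL^2}{\epsilon},\ \left(\frac{Cm^2L^4}{\epsilon}\right)^{1/3},\ mL^2\right\}\right). \tag{9}$$

**Proof** The upper bound follows from (8) and the exact working set of size $E$.

*Construction.* Fix an integer $1\le\ell\le L/2$, and set

$$k=\left\lfloor\min\left\{\frac{C\ell^2}{64\epsilon},\frac{mL^2}{32\ell}\right\}\right\rfloor\ge1,\qquad \Gamma=\sqrt{16\epsilon/C}\le\tfrac12.$$

We describe one example. Its native and decoys have length $L$, and all characters are distinct.

Each table contains $\lfloor(L+1)/(\ell+1)\rfloor$ disjoint bands of $\ell+1$ rows. Each band contains $L+1-\ell$ vertex-disjoint diagonal runs of $\ell$ edges. The $m$ tables therefore contain at least $mL^2/(8\ell)\ge4k$ vertex-disjoint runs. Select $4k$ of them and call them *motifs*.

Take orthonormal vectors $u_0,u_1,\dots,u_{4k}$. Give each substitution on motif $j$ the attribute vector

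$$\frac\Gamma\ell\big(u_0+\sqrt k\,u_j\big).$$

Its norm is at most one, because $\Gamma\sqrt k/\ell\le\frac12$. The known homolog alignment is a single substitution with vector $\Gamma u_0$. Every other operation, including all insertions and deletions, has vector $-u_0$.

The task consists of $n$ copies of this example, on disjoint alphabets and in orthogonal attribute spaces. Both (1) and the QP over any working set separate across examples. Write $V=nV_1$. We will use the elementary identity

$$\min\{\tfrac12y^2+C\xi^2:\ \gamma y\ge1-\xi\}=\frac{C}{1+2C\gamma^2}\qquad(\gamma>0), \tag{10}$$

whose minimizer has $y>0$.

*Value of the full problem.* The alignment consisting of motif $j$ imposes $-\Gamma\sqrt k\,w^Tu_j\ge1-\xi$. Averaging over the $4k$ motifs and applying Cauchy-Schwarz gives $\frac\Gamma2\|w\|\ge1-\xi$. By (10),

$$V_1\ge\frac{C}{1+8\epsilon}.$$

*Value of a small working set.* Suppose $K$ has at most $k$ constraints for this example. Let $J$ index the motifs that entirely contain some nonempty alignment of $K$. Then $|J|\le k$. For $\omega>0$, put

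$$w=\omega\Big(u_0-\frac1{\sqrt k}\sum_{j\in J}u_j\Big),\qquad\text{so that}\quad\|w\|^2\le2\omega^2.$$

An operation in a decoy table scores zero on a motif in $J$, $\Gamma\omega/\ell$ on any other motif, and $-\omega$ off the motifs.

Since motifs are vertex-disjoint, an alignment of $K$ with no off-motif operation is empty or lies in a motif of $J$. It scores zero. An alignment with $q\ge1$ off-motif operations has at most $q+1$ maximal runs of motif operations, each within one motif. It scores at most $(q+1)\Gamma\omega-q\omega\le0$.

The homolog scores $\Gamma\omega$. All constraints of $K$ for this example therefore hold when $\Gamma\omega\ge1-\xi$. Apply (10) with $y=\sqrt2\,\omega$ and $\gamma=\Gamma/\sqrt2$. The example contributes to $V(K)$ at most

$$\frac{C}{1+16\epsilon}\le\frac{1+8\epsilon}{1+16\epsilon}V_1\le(1-4\epsilon)V_1.$$

If $|K|\le nk/2$, at least half of the examples have at most $k$ constraints. Every other example contributes at most $V_1$, so $V(K)\le(1-2\epsilon)V$. But if $K$ is $\epsilon$-sufficient, then $v_K/(1-\epsilon)$ is feasible for (1), and

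$$V(K)\ge(1-\epsilon)^2V>(1-2\epsilon)V.$$

Every $\epsilon$-sufficient working set thus has more than $nk/2$ constraints.

*Choice of the motif length.* Let $\ell^*=(mL^2\epsilon/C)^{1/3}$.

- If $\ell^*<1$, take $\ell=1$. Then $k=\Omega(mL^2)$.
- If $1\le\ell^*\le L/2$, take $\ell=\lfloor\ell^*\rfloor$. Then $k=\Omega((Cm^2L^4/\epsilon)^{1/3})$.
- If $\ell^*>L/2$, take $\ell=\lfloor L/2\rfloor$. Then $k=\Omega(CL^2/\epsilon)$.

Each case gives the lower bound in (9). ∎

## 7 Conclusions

For fixed regularization and a fixed number of decoys, maximum-margin alignment training needs a working set of only $O(nL^{4/3}/\epsilon^{1/3})$ constraints. This is optimal until it reaches the total size of the dynamic programming tables. The algorithm applies to any model whose constraints are the paths of an acyclic graph.

Our constants are not optimized, and we have not tested the method experimentally. The proof also uses the freedom to impose margins between $1-\epsilon/2$ and $1$. Whether the same upper bound holds when every margin in the working set is exactly one remains open.

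## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[2] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. Tomescu, and L. Williams. Width helps and hinders splitting flows. In *European Symposium on Algorithms (ESA)*, 2022.

[3] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[4] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *Symposium on Computational Geometry (SoCG)*, 2009.

[5] T. Hartman, A. Hassidim, H. Kaplan, D. Raz, and M. Segalov. How to split a flow? In *IEEE INFOCOM*, 2012.

[6] T. Joachims, T. Finley, and C.-N. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 77:27–59, 2009.

[7] T. Joachims, T. Galor, and R. Elber. Learning to align sequences: A maximum-margin approach. Cornell University, 2005.

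[8] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[9] J. Kececioglu and E. Kim. Simple and fast inverse alignment. In *Research in Computational Molecular Biology (RECOMB)*, 2006.

[10] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27:320–341, 1983.

[11] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *International Conference on Machine Learning (ICML)*, 2013.

[12] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *ICML*, 2017.

[13] K. Pillutla, V. Roulet, S. Kakade, and Z. Harchaoui. A smoother way to train structured prediction models. arXiv:1902.03228, 2019.

[14] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. Preprint, 2022.

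[15] B. Taskar, V. Chatalbashev, D. Koller, and C. Guestrin. Learning structured prediction models: A large margin approach. In *ICML*, 2005.

[16] I. Tsang, J. Kwok, and P.-M. Cheung. Core vector machines: Fast SVM training on very large data sets. *Journal of Machine Learning Research*, 6:363–392, 2005.

[17] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Faster rates for training max-margin Markov networks. arXiv:1003.1354, 2010.
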